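# On the Attainable Accuracy of Node-Fault-Injection Training of an RBF Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-fault-injection training of a Gaussian RBF network is known to converge, with or without weight decay. This paper determines how accurate the limit can be with $M$ faulty nodes and unlimited data, up to a factor $1\pm\varepsilon$ and a change of $M$ to $M^{1\pm\varepsilon}$. The width and fault rate are fixed, the centers are free, the inputs are uniform on a cube, and the target is any bounded function. For an analytic target on an interval, pure fault injection attains a power law whose exponent is a harmonic measure at the nearest singularity. For two classes on an interval, separated by a central gap of relative length $a$, its error is $M^{-a+o(1)}$. With weight decay, even if polynomially small in $M$, a power law is possible only for entire targets of finite order. The separation persists with polynomially many noisy samples. For targets that are not entire, the power laws require remote centers and very large weights.

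## 1 Introduction

A neural network can be made tolerant to node faults by replicating its nodes [9], by adding a regularizer [6], or by injecting faults during training [11], possibly with weight decay [3]. Fault injection is now better known as dropout [13]. For Gaussian RBF networks, Sum, Leung and Ho [17] proved that it converges with and without weight decay, and identified both objective functions. They closed by suggesting that the version with weight decay might combine good generalization with good fault tolerance.

Their theorems leave open how good the two limits are. *Given a target and $M$ nodes with well-placed centers, how small is the error of the faulty network that each algorithm produces?*

Several results bear on this question. Networks with dropout are universal approximators [7]. For ReLU networks with edge dropout, Yao [22] obtained worst-case rates over Sobolev balls. Maurey's sampling argument gives squared error $O(1/M)$ for targets of finite variation norm [2], and Welper [21] related it to dropout. On the negative side, a Gaussian kernel of fixed width approximates rough targets only logarithmically in the norm of the approximant [12], and analytic networks with constrained coefficients are limited by polynomial approximation [1]. None of these gives matching bounds for an individual target or separates the two algorithms.

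The two algorithms differ because fault injection charges a node for its output on the input range [20], whereas weight decay charges it for its weight. A Gaussian node satisfies

$$|\phi(x+iy)|=e^{|y|^2/\sigma}\phi(x). \tag{1}$$

The first charge therefore controls the network on the vertical complex strip over the input range. A node with a remote center can be small there and huge just outside. Weight decay excludes such nodes.

In this paper, that observation is turned into two-sided bounds for every bounded target, with uniform inputs on a cube, fixed width and free centers. Both algorithms act as low-pass filters. Pure fault injection keeps frequencies up to $(\ln M)/\pi$ in a conformal coordinate of the strip. With weight decay, it keeps polynomial degrees up to $\ln M/\ln\ln M$. For targets that are not entire, weight decay thus rules out the power laws that pure fault injection can attain.

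Some ingredients are borrowed. The coordinate is of the kind used in sinc methods [16], and its harmonic measure appears in stable analytic continuation [18]. The diagonalization in Section 4.1 is a relative of that of the Laplace transform [8]. The factorial scale in Theorem 3 is familiar from the Gaussian kernel Hilbert space [15].

Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 RBF training with node fault injection

Let $P$ be the uniform law on $X=[-1,1]^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. The only other input range considered is that of the *two-class problem*, in which

$$d=1,\qquad X=\{a\le|x|\le1\},\qquad f=\operatorname{sign},\qquad 0<a<1.$$

The data are $y_k=f(x_k)+e_k$ for $k=1,\dots,N$, with independent $x_k\sim P$ and $e_k\sim\mathcal N(0,S_e)$. The target $f$ is real, bounded and measurable, with $\|f\|>0$. The nodes are

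$$\phi_c(x)=\exp\Big(-\sum_{j=1}^d(x_j-c_j)^2/\sigma\Big),\qquad c\in\mathbb R^d.$$

The quantities $d,\sigma,f,S_e$ and the fault rate $p\in(0,1)$ are fixed, and $M\to\infty$. We write $L=\ln M$ and $\ell=L/\ln L$. Constants $C$ may depend on fixed parameters, but not on $M$, $N$ or the network.

### 2.1 The two training algorithms

Fix centers $c_1,\dots,c_M$ and put $\phi=(\phi_{c_1},\dots,\phi_{c_M})^T$. At each step a sample is drawn from the data and independent faults $\beta_i\sim\mathrm{Bernoulli}(p)$ are injected. With $\tilde\phi_i=(1-\beta_i)\phi_{c_i}$, the update is

$$\theta(t+1)=\theta(t)+\mu_t\big\{(y_t-\tilde\phi^T(x_t)\theta(t))\tilde\phi(x_t)-\lambda\theta(t)\big\}.$$

Pure fault injection is the case $\lambda=0$. By [17], if $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$, then $\theta(t)$ converges almost surely to

$$\hat\theta_\lambda=\Big[(1-p)H+pQ+\frac{\lambda}{1-p}I\Big]^{-1}Y. \tag{2}$$

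Here $H=\frac1N\sum\phi(x_k)\phi^T(x_k)$, $Q$ is the diagonal part of $H$, and $Y=\frac1N\sum y_k\phi(x_k)$. Equivalently, $\hat\theta_\lambda$ minimizes

$$\frac1N\sum_kE_\beta(y_k-\tilde\phi^T(x_k)\theta)^2+\lambda|\theta|^2 .$$

### 2.2 Prediction error under multinode fault

Put $w=(1-p)\theta$ and $\gamma=p/(1-p)$, and let $g=\sum_i w_i\phi_{c_i}$ be the mean output. The prediction error of the faulty network, in excess of the noise, is

$$\mathcal E(\theta,c)=E_\beta\|f-\tilde\phi^T\theta\|^2=\|f-g\|^2+\gamma\sum_iw_i^2\|\phi_{c_i}\|^2. \tag{3}$$

As $N\to\infty$, the vector $\hat\theta_\lambda$ tends to the minimizer $\theta_\lambda(c)$ of $\mathcal E+\lambda|\theta|^2$. The attainable errors are

$$\mathcal E^{\rm FI}_M=\inf_c\mathcal E(\theta_0(c),c),\qquad \mathcal E^{\rm WD}_M=\inf_c\mathcal E(\theta_\lambda(c),c).$$

For weight decay we always assume $M^{-m}\le\lambda\le m$ for some fixed $m\ge1$. The decay term is not counted in $\mathcal E^{\rm WD}_M$.

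Our constructions for pure fault injection use centers that do not depend on the target. Let $\Pi_R$ be the law of $c=\sigma u/2$, where $u$ has density

$$\rho_R(u)=\prod_{j=1}^d\frac1{2\ln(1+R)\,(1+|u_j|)}\quad\text{on }[-R,R]^d .$$

## 3 Main Results

The main analytic tool is classical. Fourier transforms are unitary throughout.

**Theorem 1 (Paley–Wiener; see [14], Ch. III).** *Let $F\in L^2(\mathbb R^d)$ and $\tau>0$. Then $e^{\tau|\xi|_1}\hat F\in L^2$ if and only if $F$ extends holomorphically to $\{|\mathrm{Im}\,s|_\infty<\tau\}$ with $\|F(\cdot+i\eta)\|_2$ bounded over $|\eta|_\infty<\tau$. In that case the transform of $F(\cdot+i\eta)$ is $e^{-\eta\cdot\xi}\hat F$.*

### 3.1 Pure multinode fault injection

The Mercator map $s(z)=\ln\tan(\pi(1+z)/4)$ takes the strip $\Omega_1=\{|\mathrm{Re}\,z|<1\}$ conformally onto $\{|\mathrm{Im}\,s|<\pi/2\}$, and $(-1,1)$ onto $\mathbb R$. Its inverse $z(s)$ satisfies

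$$z'(s)=\frac2{\pi\cosh s},\qquad \cos\frac{\pi z}2=\frac1{\cosh s},\qquad \sin\frac{\pi z}2=\tanh s. \tag{4}$$

Hence

$$Uf(s)=f(z(s_1),\dots,z(s_d))\prod_j(\pi\cosh s_j)^{-1/2}$$

defines a unitary map from $L^2(P)$ onto $L^2(\mathbb R^d)$. Let $f^\sharp$ be the Fourier transform of $Uf$, and put

$$W(\xi)=\prod_j\cosh\pi\xi_j,\qquad \mathcal F(T)=\int|f^\sharp(\xi)|^2\frac{W(\xi)}{T+W(\xi)}\,d\xi .$$

**Theorem 2.** *Let $X$ be the cube and $0<\varepsilon<1$. For all large $M$,*

$$(1-\varepsilon)\,\mathcal F(M^{1+\varepsilon})\le\mathcal E^{\rm FI}_M\le(1+\varepsilon)\,\mathcal F(M^{1-\varepsilon}).$$

*The upper bound holds on average for independent centers drawn from $\Pi_R$ with $R=M^{9d}$.*

The function $\mathcal F$ depends on neither the width nor the fault rate.

### 3.2 Multinode fault injection with weight decay

Write $f=\sum_{n\ge0}f_n$, where $f_n$ is a polynomial of total degree at most $n$ that is orthogonal in $L^2(P)$ to all polynomials of degree less than $n$. Put

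$$\mathcal G(T)=\sum_n\|f_n\|^2\frac{n!}{T+n!}.$$

**Theorem 3.** *Let $X$ be either input range, $0<\varepsilon<1$ and $M^{-m}\le\lambda\le m$. For all large $M$,*

$$(1-\varepsilon)\,\mathcal G(M^{1+\varepsilon})\le\mathcal E^{\rm WD}_M\le(1+\varepsilon)\,\mathcal G(M^{1-\varepsilon}).$$

*The lower bound also holds for the error of every network with $|\theta|\le M^m$, and of every network whose centers all satisfy $|c_i|\le m\sqrt L$.*

To compare the algorithms, let $\alpha^{\rm FI}$ be the supremum of the $\alpha\ge0$ with $\mathcal E^{\rm FI}_M=O(M^{-\alpha})$, and define $\alpha^{\rm WD}$ likewise. On $\Omega_1$ put

$$\omega(x+iy)=\frac2\pi|\mathrm{Im}\,s(x+iy)|=\frac2\pi\arctan\frac{|\sinh(\pi y/2)|}{\cos(\pi x/2)}. \tag{5}$$

This is a harmonic measure: it is the probability that planar Brownian motion from $x+iy$ reaches a side of the strip before the segment $[-1,1]$. For $0<\alpha<1$, the set $\Omega_\alpha=\{\omega<\alpha\}$ is a bounded lens with corners at $\pm1$.

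**Corollary 1.** *Let $X$ be the cube and $0<\alpha<1$. Functions that agree almost everywhere are identified.*

*(a) If $f$ has a bounded holomorphic extension to $\Omega_\alpha^d$, then $\alpha^{\rm FI}\ge\alpha$. If $\alpha^{\rm FI}>\alpha$, then $f$ has a holomorphic extension to $\Omega_\alpha^d$.*

*(b) If $d=1$ and $f$ is analytic on $[-1,1]$, then*

$$\alpha^{\rm FI}=\sup\{\alpha\in(0,1):f\text{ extends holomorphically to }\Omega_\alpha\}.$$

*(c) If $f$ is entire of finite order $\nu$, then $\alpha^{\rm WD}=\min(1,2/\nu)$. Otherwise $\alpha^{\rm WD}=0$.*

Three examples on $[-1,1]$ show the size of the difference. In the table, $\alpha_*=\frac2\pi\arctan\sinh\frac\pi{10}\approx0.197$.

| Target | $\mathcal E^{\rm FI}_M$ | $\mathcal E^{\rm WD}_M$ |
|---|---|---|
| $\sqrt{1-x}$ | $M^{-1+o(1)}$ | $(1+o(1))/(16\ell^4)$ |
| $1/(1+25x^2)$ | $M^{-\alpha_*+o(1)}$ | $\big((1+\sqrt{26})/5\big)^{-(2+o(1))\ell}$ |
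| $\operatorname{sign}x$ | $(4+o(1))/(\pi L)$ | $(2+o(1))/(\pi\ell)$ |

### 3.3 Two separated classes

When a gap is opened around the jump of $\operatorname{sign}x$, the exponent is exactly the relative length of the gap.

**Theorem 4.** *In the two-class problem,*

$$\mathcal E^{\rm FI}_M=M^{-a+o(1)},\qquad\mathcal E^{\rm WD}_M=M^{-o(1)}.$$

### 3.4 Training on finite noisy data

**Theorem 5.** *Suppose that $X$ is the cube and $f$ is holomorphic near the closure of $\Omega_\alpha^d$, where $0<\alpha<1$. Alternatively, consider the two-class problem and put $\alpha=a$. Let $N\ge M^\alpha$ and $0<\varepsilon<1$, and draw the centers independently from $\Pi_R$ with $R=L^3$. With probability tending to one, the limit (2) of pure fault injection satisfies*

$$\mathcal E(\hat\theta_0,c)\le M^{-\alpha+\varepsilon}.$$

*On the same data, with probability tending to one, the limit with weight decay has error at least $(1-\varepsilon)\mathcal G(M^{1+\varepsilon})$ for every choice of centers.*

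## 4 Proof of Theorems

Let $\mathcal K$ stand for $\mathcal F$ or $\mathcal G$, and let $V$ be its symbol, $W(\xi)$ or $n!$. For a weight $V'$, write $\|h\|_{V'}^2$ for $\int V'|h^\sharp|^2d\xi$ or $\sum V'(n)\|h_n\|^2$, respectively. Minimizing one component at a time gives

$$\mathcal K(T)=\min_h\big\{\|f-h\|^2+T^{-1}\|h\|_V^2\big\},\qquad \mathcal K(T)\ge\frac{\|f\|^2}{T+1}. \tag{6}$$

The minimizer is obtained by multiplying the components of $f$ by $T/(T+V)$. Three lemmas are used repeatedly.

**Lemma 1.** *Let $0<\varepsilon<1$ and $V'=\min(V,M^3)$, with $M$ large. If every node of a network satisfies $\|\phi_{c_i}\|_{V'}\le M^{\varepsilon/3}\|\phi_{c_i}\|$, then $\mathcal E\ge(1-1/M)\,\mathcal K(M^{1+\varepsilon})$.*

*Proof.* Put $T=M^{1+\varepsilon}$. The triangle and Cauchy–Schwarz inequalities give

$$\|g\|_{V'}^2\le M^{1+2\varepsilon/3}\sum_i w_i^2\|\phi_{c_i}\|^2\le T\gamma\sum_i w_i^2\|\phi_{c_i}\|^2 .$$

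By (3), $\mathcal E\ge\|f-g\|^2+T^{-1}\|g\|^2_{V'}$. Minimize componentwise, and use $\frac{V'}{T+V'}\ge(1-TM^{-3})\frac V{T+V}$. ∎

The second lemma is Maurey's argument [2], with the fault term included.

**Lemma 2.** *Let each $\chi_u$ be a constant multiple of a node, let $\rho$ be a probability density, and let $h=\int_{\rho>0}b(u)\chi_u\,du$. Draw $u_1,\dots,u_M$ independently from $\rho$, and set $w_i\phi_{c_i}=b(u_i)\chi_{u_i}/(M\rho(u_i))$. Then*

$$E\,\mathcal E\le\|f-h\|^2+\frac{1+\gamma}M\int_{\rho>0}\frac{b^2\|\chi_u\|^2}{\rho}\,du .$$

*Proof.* The output $g$ has mean $h$ and is a sum of independent terms. Hence $E\|g-h\|^2\le E\sum w_i^2\|\phi_{c_i}\|^2$, and the right side equals the integral divided by $M$. Substitute into (3). ∎

**Lemma 3.** *Let $M^{-C}\le\delta\le1$ and $L^2/\delta\le R\le M^C$. Suppose that on $X$, either $h$ or $e^{|x|^2/\sigma}h$ equals $\int b(u)e^{u\cdot x}du$, where $b$ is real and*

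$$\int b^2e^{2|u|_1}du\le B^2,\qquad\int b^2e^{2(1+\delta)|u|_1}du\le M^C .$$

*Then, for large $M$ and independent centers drawn from $\Pi_R$,*

$$E\min_\theta\mathcal E\le(\|f-h\|+1/M)^2+CL^dB^2/M .$$

*Proof.* The first case reduces to the second. Indeed, $e^{|x|^2/\sigma}$ is the moment generating function of $\mathcal N(0,\frac2\sigma I)$, so multiplying by it convolves $b$ with that law. By Minkowski's inequality, both bounds on $b$ then change by at most a constant factor.

So we may write $h=\int b\chi_u\,du$, where

$$\chi_u(x)=e^{u\cdot x-|x|^2/\sigma}=e^{\sigma|u|^2/4}\phi_{\sigma u/2}(x).$$

By Cauchy–Schwarz, the range $|u|_\infty>R$ contributes at most $M^C\delta^{-d/2}e^{-\delta R}\le1/M$, uniformly on $X$. Direct integration gives $\|\chi_u\|^2\le C\prod_je^{2|u_j|}/(1+|u_j|)$, and so $\|\chi_u\|^2/\rho_R(u)\le CL^de^{2|u|_1}$. Apply Lemma 2. ∎

### 4.1 Pure fault injection (Theorem 2)

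*Lower bound.* Fix $0<\alpha<1$, put $\tau=\pi\alpha/2$, and first let $d=1$. On a line $\mathrm{Im}\,s=\eta$ with $|\eta|\le\tau$, write $z(s)=x+iy$. By (5), $|y|$ is bounded in terms of $\alpha$. By (4), $\mathrm{Re}\,z'\ge|z'|\cos\tau$, so $x$ increases from $-1$ to $1$ and $|dz|\le dx/\cos\tau$. Equation (1) now gives

$$\|U\phi_c(\cdot+i\eta)\|_2^2=\frac12\int|\phi_c(z)|^2|dz|\le C\|\phi_c\|^2,$$

uniformly in $c\in\mathbb R$. Since $W^\alpha\le e^{2\tau|\xi|}$, Theorem 1 yields

$$\|\phi_c\|_{W^\alpha}\le C\|\phi_c\| . \tag{7}$$

Both sides factor over the coordinates, so (7) holds in every dimension.

Take $\alpha=1-\varepsilon/9$. Then $\min(W,M^3)\le M^{\varepsilon/3}W^\alpha$, so Lemma 1 applies to every network.

*Upper bound.* For $r\in L^2(P)$ define

$$b_r(u)=\frac{\langle r,e^{u\cdot x}\rangle}{\prod_j\pi\cosh2u_j},\qquad \mathcal Sr(x)=\int b_r(u)e^{u\cdot x}du .$$

In one dimension, write $x=z(s)$ and $x'=z(s')$. The kernel of $\mathcal S$ with respect to $P$ is

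$$\int\frac{e^{u(x+x')}}{\pi\cosh2u}du=\frac1{2\cos(\pi(x+x')/4)}=\frac{\sqrt{\cosh s\cosh s'}}{2\cosh((s-s')/2)} .$$

The last step follows from (4) and the half-angle formulas. Since $dP=ds/(\pi\cosh s)$, the operator $U\mathcal SU^{-1}$ is convolution with $1/(2\pi\cosh(s/2))$. Its Fourier multiplier is $1/\cosh\pi\xi$. Taking products over the coordinates and using Fubini's theorem,

$$(\mathcal Sr)^\sharp=r^\sharp/W,\qquad \int b_r^2e^{2|u|_1}du\le\int b_r^2\prod_j\pi\cosh2u_j\,du=\langle r,\mathcal Sr\rangle. \tag{8}$$

Put $T=M^{1-\varepsilon}$, and define the real function $r$ by $r^\sharp=f^\sharp\,TW/(T+W)$. Then

$$\|f-\mathcal Sr\|^2+T^{-1}\langle r,\mathcal Sr\rangle=\mathcal F(T). \tag{9}$$

To apply Lemma 3, we remove $r$ from a thin boundary layer. If $|\mathrm{Im}\,\xi|_\infty<1/(4d)$, then $|\arg W(\xi)|<\pi/4$, so $TW/(T+W)$ is holomorphic and bounded by $T$ there. Since $f$ is bounded, $|Uf(s)|\le Ce^{-|s|_1/2}$. Theorem 1, with the roles of $s$ and $\xi$ exchanged, gives

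$$\|e^{|s|_1/(4d)}Ur\|_2\le CT.$$

Let $\delta=M^{-8d}$, and let $r_0$ be the restriction of $r$ to $|x|_\infty\le1-\delta$. Outside this set, (4) gives $e^{|s|_1}\ge2/(\pi\delta)$. Hence $\|r-r_0\|\le CT\delta^{1/(4d)}\le C/M$.

Put $h=\mathcal Sr_0$. From $\|\mathcal S\|\le1$, (9) and (6),

$$\|f-h\|\le\sqrt{\mathcal F(T)}+C/M,\qquad\langle r_0,\mathcal Sr_0\rangle\le CT\mathcal F(T).$$

The support of $r_0$ gives $|b_{r_0}(u)|\le CTe^{-(1+\delta)|u|_1}$. So Lemma 3 applies with $\delta/2$ and $R=M^{9d}$, and it gives

$$E\min_\theta\mathcal E\le\big(\sqrt{\mathcal F(T)}+C/M\big)^2+CL^dM^{-\varepsilon}\mathcal F(T).$$

By (6), this is $(1+o(1))\mathcal F(T)$. **Q.E.D.**

The width enters this proof only through factors $e^{O(1/\sigma)}$, in (7) and in Lemma 3. Theorem 2 therefore also holds for widths $\sigma=\sigma_M$ with $\sigma_M\ln M\to\infty$.

### 4.2 Fault injection with weight decay (Theorem 3)

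We need two standard estimates. First, let $h$ be entire and $\varrho\ge2$. Cauchy's inequality for $\zeta\mapsto h(\zeta x)$ bounds on $X$ the sum of the Taylor terms of total degree at least $n$. Since $h_n$ is orthogonal to the remaining terms,

$$\|h_n\|\le2\varrho^{-n}\max_{|z|_\infty\le\varrho}|h(z)|. \tag{10}$$

Second, let $q$ be a polynomial of degree at most $n$, and let $X'\subset X$ be a fixed cube. Expanding $q$ in the Legendre polynomials of $X'$ gives

$$|q(z)|\le C^{n+1}(1+|z|)^n\|q\|_{L^2(X')},\qquad z\in\mathbb C^d. \tag{11}$$

Put $n_0=\lceil4\ell\rceil$. Then $(C\ln L)^{n_0}=M^{o(1)}$, while $n_0!$ and $L^{n_0}$ are both $M^{4+o(1)}$.

*Lower bound.* Suppose that $|c|\le C\sqrt L$, and let $\varrho=\sqrt L/\ln L$. For $|z|_\infty\le\varrho$ and $x\in X$,

$$|\phi_c(z)|/\phi_c(x)\le\exp\big(C(\varrho^2+\varrho\sqrt L)\big)=M^{o(1)}.$$

By (10), $\|(\phi_c)_n\|\le M^{o(1)}\varrho^{-n}\|\phi_c\|$, uniformly in $n$ and $c$. For $n\le n_0$ we have $n!\varrho^{-2n}\le(5\ln L)^{n_0}=M^{o(1)}$. Also $M^3\sum_{n>n_0}\varrho^{-2n}\le M^{-1+o(1)}$. Therefore

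$$\|\phi_c\|_{\min(n!,M^3)}\le M^{o(1)}\|\phi_c\|,$$

and Lemma 1 proves the bound for networks with such centers.

Now suppose only that $|\theta|\le M^m$. For a large enough $C$, the nodes with $|c_i|>C\sqrt L$ together contribute at most $1/M$ to $g$ on $X$. Replace them by nodes of weight zero centered at the origin. This raises $\sqrt{\mathcal E}$ by at most $1/M$, which is $o(\sqrt{\mathcal G(M^{1+\varepsilon})})$ by (6). So the bound holds here too.

Finally, comparison with $\theta=0$ gives $\lambda|\theta_\lambda(c)|^2\le\|f\|^2$. Hence $|\theta_\lambda(c)|\le M^m$ for large $M$.

*Upper bound.* Put $T=M^{1-\varepsilon}$ and $h=\sum_{n\le n_0}\frac T{T+n!}f_n$. This differs from the minimizer in (6) by at most $T\|f\|/n_0!\le1/M$. Thus

$$\|f-h\|\le\sqrt{\mathcal G(T)}+1/M,\qquad B^2:=\sum_n n!\|h_n\|^2\le T\mathcal G(T).$$

Let $\zeta,\zeta'$ be independent $\mathcal N(0,\frac\sigma2I)$ vectors, and define the real polynomial $\tilde h(c)=E\,h(c+i\zeta)$. Every nonconstant monomial in $\zeta'+i\zeta$ has mean zero, so

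$$h(x)=E\,\tilde h(x+\zeta')=(\pi\sigma)^{-d/2}\int\tilde h(c)\phi_c(x)\,dc. \tag{12}$$

By (11) and the Gaussian moment bounds,

$$|\tilde h(c)|\le M^{o(1)}\sum_{n\le n_0}\|h_n\|\,(|c|+\sqrt L)^n .$$

Let $R=\sqrt L\ln L$. For $n\le n_0$ we have $L^n/n!\le(eL/n_0)^{n_0}=M^{o(1)}$. Hence $|\tilde h|\le M^{o(1)}B$ on $[-R,R]^d$.

For $x\in X$, we also have $E\,\tilde h(x+\zeta')^2\le M^C$, and $x+\zeta'$ leaves this box with probability at most $e^{-R^2/C}$. By Cauchy–Schwarz, restricting the integral (12) to the box changes it by at most $1/M$.

Apply Lemma 2 with $\chi_c=\phi_c$ and $\rho$ uniform on the box. The sampled weights satisfy $|\theta|^2\le M^{-1+o(1)}B^2$. Therefore

$$E\big[\mathcal E+\lambda|\theta|^2\big]\le\big(\sqrt{\mathcal G(T)}+2/M\big)^2+M^{-\varepsilon+o(1)}\mathcal G(T)=(1+o(1))\mathcal G(T).$$

Since $\mathcal E(\theta_\lambda(c),c)\le\mathcal E(\theta,c)+\lambda|\theta|^2$ for every $\theta$, the upper bound follows. **Q.E.D.**

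### 4.3 Exponents and examples (Corollary 1)

For $0<\alpha<1$,

$$\frac V{T+V}\le\Big(\frac VT\Big)^\alpha,\qquad\int_0^\infty T^{\alpha-1}\frac V{T+V}\,dT=\frac\pi{\sin\pi\alpha}V^\alpha .$$

Together with (6) and Theorems 2 and 3, these show that each exponent equals

$$\sup\{\alpha\in(0,1):\|f\|_{V^\alpha}<\infty\},$$

where the supremum of the empty set is $0$.

Part (a) follows from Theorem 1, because $s$ maps $\Omega_\alpha$ onto $\{|\mathrm{Im}\,s|<\pi\alpha/2\}$ and a bounded extension gives $|Uf(s)|\le Ce^{-|\mathrm{Re}\,s|_1/2}$ there.

For (b), let $\alpha'<\alpha$. The closure of $\Omega_{\alpha'}$ lies in $\Omega_\alpha\cup\{\pm1\}$, and $f$ is analytic at $\pm1$. So an extension to $\Omega_\alpha$ is bounded on $\Omega_{\alpha'}$, and (a) applies.

For (c), suppose that $f$ is entire of order less than $\nu'$. Then (10) with $\varrho=n^{1/\nu'}$ gives $\|f_n\|\le C^{n+1}n^{-n/\nu'}$, so $\sum n!^\alpha\|f_n\|^2<\infty$ for $\alpha<2/\nu'$. Conversely, if this sum is finite, then (11) shows that $\sum f_n$ is entire of order at most $2/\alpha$. **Q.E.D.**

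The table follows from Theorems 2 and 3 and these computations.

- The function $\sqrt{1-x}$ is bounded and holomorphic on every $\Omega_\alpha$ with $\alpha<1$. Its Legendre expansion gives $\|f_n\|^2\sim1/(4n^5)$.
- For $1/(1+25x^2)$, the only singularities of $Uf$ in its strip are simple poles at $\pm i\pi\alpha_*/2$. Hence $|f^\sharp(\xi)|\sim Ce^{-\pi\alpha_*|\xi|/2}$. For even $n$, $\|f_n\|=((1+\sqrt{26})/5)^{-n+o(n)}$.
- For $\operatorname{sign}x$, the jump of $Uf$ is $2/\sqrt\pi$, so $|f^\sharp(\xi)|^2\sim2/(\pi^2\xi^2)$. For odd $n$, $\|f_n\|^2\sim4/(\pi n^2)$, and the even terms vanish.

### 4.4 Two separated classes (Theorem 4)

Let $X_a=\{x\in\mathbb R:a\le|x|<1\}$, and use the principal branch to define

$$A_a(z)=\arccos\frac{\cos(\pi a/2)}{\cos(\pi z/2)} .$$

On $\Omega_1$, the quotient has positive real part, and it lies in $[1,\infty)$ exactly on $X_a$. So $A_a$ is holomorphic on $\Omega_1\setminus X_a$. Its two boundary values on $X_a$ are purely imaginary and opposite.

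The harmonic function $\omega_a=\frac2\pi\mathrm{Re}\,A_a$ takes values in $[0,1]$. It tends to $0$ on $X_a$, and to $1$ on the sides of the strip except at $\pm1$. On $(-a,a)$, the function $A_a$ is real and $\omega_a\le\omega_a(0)=a$.

*Lower bound.* Fix a small $\delta>0$ and a smooth probability density $\varphi$ supported in $[-\delta,\delta]$. For a network with error $\mathcal E$, put $k(z)=\int g(z+v)\varphi(v)\,dv$. Integration by parts and Cauchy–Schwarz give

$$|k(x)-f(x)|+|k'(x)|\le C\sqrt{\mathcal E}\qquad(a+\delta\le|x|\le1-\delta). \tag{13}$$

On $[-1,1]$, each node is within a constant factor of a monotone function, so $\|\phi_c\|_{L^2(-1,1)}\le C\|\phi_c\|$. By (1) and (3), for $|\mathrm{Re}\,z|\le1-\delta$,

$$|e^{z^2/\sigma}k'(z)|\le C\sum_i|w_i|\|\phi_{c_i}\|\le C\sqrt{M\mathcal E}. \tag{14}$$

Put $a'=(a+\delta)/(1-\delta)$. By (13), (14) and the two-constants theorem ([10], Theorem 4.3.7),

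$$|e^{z^2/\sigma}k'(z)|\le C\sqrt{\mathcal E}\,M^{\omega_{a'}(z/(1-\delta))/2}.$$

Hence $|k'|\le C\sqrt{\mathcal E}M^{a'/2}$ on $[-a-\delta,a+\delta]$. But by (13), $k$ rises by at least $2-C\sqrt{\mathcal E}$ across this interval. It follows that $\mathcal E\ge M^{-a'}/C$, and $\delta$ is arbitrary.

*Upper bound.* The construction is modeled on the approximation of the sign function by entire functions [4]. Fix a small $\kappa>0$, put $a'=a/(1+\kappa)$, and let

$$D(z)=\cosh\Big(\frac L\pi A_{a'}\Big(\frac z{1+\kappa}\Big)\Big).$$

Since $\cosh$ is even, $D$ is continuous across the cuts, and so it is holomorphic on $|\mathrm{Re}\,z|<1+\kappa$. There it is even and satisfies $|D|\le M^{1/2}$. Moreover, $|D|\le1$ on $X$ and $D>0$ on $(-a,a)$.

Since $A_{a'}(0)=\pi a'/2$, we have $J:=\int_0^aD\ge M^{a'/2-o(1)}$. The odd function $h(z)=J^{-1}\int_0^zD$ satisfies

$$|h-f|\le1/J\ \text{ on }X,\qquad|h(z)|\le|z|M^{1/2}/J .$$

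The function $e^{z^2/\sigma}h(z)$ has Gaussian decay on vertical lines. By Fourier inversion it equals $\int b(u)e^{uz}du$, where

$$b(u)=\frac1{2\pi}\int e^{(x+iy)^2/\sigma}h(x+iy)e^{-u(x+iy)}dy$$

is real and independent of $x\in(-1-\kappa,1+\kappa)$. Taking $x=\pm(1+\kappa/2)$ gives

$$|b(u)|\le CM^{1/2}J^{-1}e^{-(1+\kappa/2)|u|}.$$

Lemma 3 with $\delta=\kappa/4$ and $R=L^3$ yields $E\min_\theta\mathcal E\le M^{-a'+o(1)}$, and $\kappa$ is arbitrary.

*Weight decay.* Let $q$ be a polynomial of degree at most $n_0$. Applying (11) to $q-1$ on $[a,1]$ gives $\|q-1\|\le C^{n_0+1}\|q-f\|$. Since $\|f-1\|=\sqrt2$, we get $\|q-f\|\ge M^{-o(1)}$. Therefore

$$\mathcal G(M^{3/2})\ge\frac12\sum_{n>n_0}\|f_n\|^2\ge M^{-o(1)},$$

and Theorem 3 completes the proof. **Q.E.D.**

### 4.5 Finite noisy data (Theorem 5)

*Approximation.* We first show that

$$E\min_\theta\mathcal E\le M^{-\alpha+o(1)}. \tag{15}$$

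For the two-class problem, this was shown in Section 4.4.

On the cube, choose a small $\kappa>0$ such that $f_\kappa(x)=f((1+\kappa)x)$ is bounded and holomorphic on $\Omega_\alpha^d$. By Section 4.3, the function $\mathcal F$ of $f_\kappa$ satisfies $\mathcal F(M)\le M^{-\alpha+o(1)}$. Take $r$ as in (9), for $f_\kappa$ and $T=M$, and put $h(x)=\mathcal Sr(x/(1+\kappa))$. Then $\|f-h\|^2\le C\mathcal F(M)$. By (8), $h=\int b(u)e^{u\cdot x}du$ with

$$\int b^2e^{2(1+\kappa)|u|_1}du\le CM\mathcal F(M).$$

Lemma 3 with $\delta=\kappa$ gives (15).

*Estimation.* We use the standard analysis of ridge regression with random design [5], adapted to the data-dependent penalty $Q$. Fix any centers in the support of $\Pi_R$. Put $\psi_i=\phi_{c_i}/\|\phi_{c_i}\|$ and $v_i=w_i\|\phi_{c_i}\|$, so that

$$\mathcal E=\|f\|^2-2v^TE[f\psi]+v^TAv,\qquad A=E[\psi\psi^T]+\gamma I.$$

On $X$, each node is within a constant factor of a multiple of $e^{u\cdot x}$, with $|u|_\infty\le R$. Direct integration gives $\psi_i^2\le CR^d$ on $X$. Also $|\psi_i(z)|\le e^{CR}$ for $|z|_\infty\le2$.

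By Cauchy's inequality, each $\psi_i$ is within $1/M$ on $X$ of a polynomial of degree $n\le CR$. Such polynomials satisfy $\sup_X|q|\le C(n+1)^d\|q\|$, by Legendre expansion. Hence $(v^T\psi(x))^2\le CR^{2d}\,v^TAv$ for all $v$. Equivalently,

$$\psi(x)^TA^{-1}\psi(x)\le CR^{2d}\qquad(x\in X). \tag{16}$$

Let $\hat A$ be the average of the matrices $Z_k=\psi(x_k)\psi(x_k)^T+\gamma\,\mathrm{diag}(\psi_i(x_k)^2)$. The matrices $A^{-1/2}Z_kA^{-1/2}$ are independent and positive semidefinite, with mean $I$ and norm at most some $\Lambda\le CR^{2d}$. For such matrices, the matrix Chernoff bound [19] states that

$$\Pr\{\hat A\not\succeq A/2\}\le Me^{-N/(8\Lambda)}.$$

The right side tends to zero.

Let $v^*$ minimize $\mathcal E$, and let $\hat v$ correspond to $\hat\theta_0$. By (2), $\hat v-v^*=\hat A^{-1}\bar\zeta$, where $\bar\zeta$ is the average of the independent mean-zero vectors

$$\zeta_k=\big(y_k-\psi(x_k)^Tv^*\big)\psi(x_k)-\gamma\,\mathrm{diag}(\psi_i(x_k)^2)\,v^* .$$

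Comparison with $v=0$ gives $\|f-\psi^Tv^*\|^2+\gamma|v^*|^2\le\|f\|^2$. With (16) and $E\psi_i^4\le CR^d$, this yields $E\,\zeta_k^TA^{-1}\zeta_k\le CR^{2d}$.

When $\hat A\succeq A/2$,

$$\mathcal E(\hat\theta_0,c)-\min_\theta\mathcal E=(\hat v-v^*)^TA(\hat v-v^*)\le4\,\bar\zeta^TA^{-1}\bar\zeta .$$

The right side has mean at most $CL^{6d}/N$. Markov's inequality and (15) prove the first claim.

*Weight decay.* Comparison with $\theta=0$ gives $\lambda|\hat\theta_\lambda|^2\le\frac1N\sum y_k^2$ for all centers. With probability tending to one, the right side is at most $C$. Then $|\hat\theta_\lambda|\le M^m$ for large $M$, and Theorem 3 applies. **Q.E.D.**

## 5 Conclusions

For Gaussian RBF networks with fixed width, free centers and uniform inputs on a cube, the attainable errors of both fault-injection algorithms of [17] have been determined up to a factor $1\pm\varepsilon$ and a change of $M$ to $M^{1\pm\varepsilon}$. Pure fault injection responds to the analyticity of the target in a vertical strip. With weight decay, the algorithm behaves like polynomial approximation of degree $\ln M/\ln\ln M$.

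As far as the rate in $M$ is concerned, this answers the closing suggestion of [17] in the negative. For Runge's function $1/(1+25x^2)$, or for two separated classes, pure fault injection generalizes at a power rate from polynomially many noisy samples. The same algorithm with weight decay $M^{-m}\le\lambda\le m$ attains no power rate with any centers.

The results are asymptotic and concern the limits of training, not the time needed to reach them. They do not exclude a benefit from weight decay in small networks. By Theorem 3, the advantage of pure fault injection also has a price: it needs centers far outside the input range and weights larger than any power of $M$. Widths of order $1/\ln M$ and general convex input ranges remain to be studied.
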